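\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\ball}{ball}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Reals}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Where the Optimum Is Strategyproof:\\ Two Characterizations for Facility Location\\ with Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which heterogeneous facilities are built in a metric space, and each agent is affected by the worst-placed facility in a private subset. We ask which spaces admit a strategyproof mechanism that is efficient (i.e., exactly maximizes social welfare) for every number of agents and facilities.

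For obnoxious facilities and public agent locations, we prove that a compact metric space admits such a mechanism if and only if it has a \emph{frame}. This is a finite set of sites to which every point has at most two distinct distances, and onto which every solution can be randomly rounded with no expected loss to any agent. Weighted approval voting over the frame is then efficient and weakly group-strategyproof. We make the criterion explicit for trees and for Euclidean convex sets. Paths and stars with equal arms meet it, while the cycle and the square do not.

For desirable facilities, where an agent pays the distance to the farthest facility in their subset, we prove that a compact geodesic space admits such a mechanism if and only if it is hyperconvex. Our mechanism for hyperconvex spaces is weakly group-strategyproof even when locations are private. In particular, it solves the classical single-facility game optimally under the $\ell_\infty$ norm in every dimension.

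When the condition in either characterization fails, the approximation ratio of randomized strategyproof mechanisms is bounded away from $1$.
\end{abstract}

\section{Introduction}

On a line, building a facility at the median report minimizes the total distance to the agents, and no agent gains by lying~\cite{Moulin}. In most other location games the optimum can be manipulated. The literature initiated by Procaccia and Tennenholtz~\cite{PT} therefore studies approximations, usually for one space at a time.

Li, Plaxton, and Sinha~\cite{LPS} found another game in which no approximation is needed. There are $k$ obnoxious facilities, and each agent has a known location and privately dislikes some of the facilities. The welfare of an agent is the distance to the nearest facility that they dislike. On a path, Li et al.\ restrict the facilities to the two endpoints, which turns the game into a weighted approval vote. They prove that the resulting mechanism is weakly group-strategyproof (WGSP), that it is efficient for $k\le 3$, and they conjecture that it is efficient for all $k$. For the cycle and the square they give $2$-approximations, with no lower bound above $1$.

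This leaves open what is special about the path. Other spaces might admit efficient strategyproof (SP) mechanisms, and such mechanisms might have nothing to do with approval voting. We answer this question for all compact metric spaces.

The cycle leads to a companion question. Being far from a point of the cycle is the same as being close to its antipode. Hence the game of Li et al.\ on the cycle is also a game with \emph{desirable} facilities, in which an agent pays the distance to the farthest facility that they need. This is the Max variant of Yuan et al.~\cite{Yuan}. Our method settles the same question for this game in all compact geodesic spaces, and the answer is quite different.

\subsection{Our contributions}

Both characterizations concern mechanisms that handle every number of agents and facilities.

In Section~\ref{sec:obnoxious}, we consider obnoxious facilities with public agent locations. A compact metric space admits an efficient SP mechanism if and only if it has a frame (Definition~\ref{def:frame} and Theorem~\ref{thm:obnoxious}). In that case weighted approval voting over the frame is efficient and WGSP. Thus the approach of Li et al.\ succeeds in every compact space in which any mechanism does.

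A finite tree has a frame if and only if the endpoints of its longest paths are pairwise equidistant and no leaf has a larger total distance to these endpoints than the endpoints themselves (Theorem~\ref{thm:trees}). The conjecture of Li et al.\ is the simplest case. A compact convex subset of Euclidean space has a frame only if it is a segment. The frame also determines the running time: a frame with two points gives a minimum cut problem, and a larger frame gives an NP-hard problem (Theorem~\ref{thm:time}).

In Section~\ref{sec:desirable}, we consider desirable facilities. We give an efficient mechanism for every hyperconvex space, and we prove that it is WGSP even if agents can misreport both their locations and their subsets (Theorems~\ref{thm:lp-eff} and~\ref{thm:lp-wgsp}). Hyperconvex spaces include the line, all finite trees, and $\Reals^N$ with the $\ell_\infty$ norm. Conversely, no other compact geodesic space admits an efficient SP mechanism, even with public locations (Theorem~\ref{thm:desirable}).

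Both impossibility results rest on the tools of Section~\ref{sec:unstable}. They exclude randomized $(1+\varepsilon)$-approximations for some $\varepsilon>0$. This constant and the number of facilities used depend on the space, and we do not estimate them. Table~\ref{tab:results} lists some examples.

\begin{table}[ht]
\centering
\caption{Existence of an efficient SP mechanism for all numbers of agents and facilities, with public locations. Each positive entry is achieved by a deterministic WGSP mechanism.}
\label{tab:results}
\smallskip
\begin{tabular}{lcc}
\toprule
Space & Obnoxious & Desirable\\
\midrule
Path & yes & yes\\
Star with at least three arms, all equal & yes (NP-hard) & yes\\
Star with three arms, not all equal & no & yes\\
Cube $[0,1]^N$ under $\ell_\infty$, $N\ge2$ & no & yes\\
Cycle & no & no\\
Euclidean square & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

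Church and Garfinkel~\cite{CG} studied the optimal location of one obnoxious facility on a network, and Cheng et al.~\cite{Cheng} introduced the strategic version. Kanellopoulos and Voudouris~\cite{KV} treat two obnoxious facilities with private locations, public subsets, and additive welfare. For the obnoxious game considered here, the closest work is that of Li et al.~\cite{LPS}, whose voting rule extends approval voting~\cite{BF}.

For the desirable game on the line with public locations, the best ratios that we know of for the social cost are $2$ for two facilities~\cite{Chen,Yuan} and $k$ for $k$ facilities~\cite{Sha}. We obtain ratio $1$. Versions with restricted candidate sites are studied in~\cite{LV,Zhao}.

For one facility and private locations, median rules are optimal and SP on trees and under the $\ell_1$ norm. Under the $\ell_\infty$ norm, Gravin and Jia~\cite{GJ} show that the ratio of the coordinate-wise median tends to $3$ as the dimension grows. Here too we obtain ratio $1$. In contrast, dictatorship theorems hold for onto SP rules on the cycle~\cite{SV} and for deterministic unanimous group-strategyproof rules in strictly convex spaces~\cite{TYZ}. These theorems rely on misreported locations, which our lower bounds do not use.

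Several of our tools have precedents. Essential points and anchors adapt the notions of cores and constants from finite-valued constraint satisfaction~\cite{TZ} to compact spaces, and the random map in the definition of a frame plays the role of a unary fractional polymorphism. Rounding by shared random thresholds is familiar from multiway cut~\cite{CKR}. With one facility, the polyhedron in Mechanism~\ref{mech:lp} is the one that defines the tight span~\cite{Dress,Isbell}, and the dual program is a matching problem of the kind that Tamir and Mitchell~\cite{TM} relate to medians. The truncation in the proof of Theorem~\ref{thm:lp-wgsp} is akin to translation submodularity~\cite{Murota}.

\section{Preliminaries}

Let $(X,d)$ be a metric space with at least two points. Except in Section~\ref{subsec:hyperconvex}, we assume that $X$ is compact. For a finite non-empty set $S$, let $d(x,S)$ denote $\min_{y\in S}d(x,y)$. The space is \emph{geodesic} if any two points are joined by a path whose length equals their distance.

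An \emph{instance} consists of facilities $[k]=\{1,\dots,k\}$ and agents $[n]$, where agent $i$ has a location $x_i\in X$ and a subset $a_i\subseteq[k]$. A \emph{solution} is a vector $\y\in X^k$. Agents and facilities may share locations. For non-empty $a$, the \emph{welfare} of an agent with location $x$ and subset $a$ is
\[
w_{x,a}(\y)=
\begin{cases}
\min_{j\in a}d(x,y_j) & \text{in the obnoxious game,}\\
-\max_{j\in a}d(x,y_j) & \text{in the desirable game.}
\end{cases}
\]
For empty $a$, it is the constant $\max_{y\in X} d(x,y)$ in the obnoxious game and $0$ in the desirable game. In the desirable game, we call $-w_{x,a}$ the \emph{cost} of the agent. The \emph{social welfare} and \emph{social cost} are the corresponding sums over the agents.

A \emph{mechanism} maps each reported instance, for every $n$ and $k$, to a solution. Unless stated otherwise, agents can misreport their subsets but not their locations.

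\begin{definition}
A mechanism is \emph{WGSP} if there is no instance in which a non-empty coalition can change its reports so that the true welfare of every member strictly increases. It is \emph{SP} if this holds for coalitions of size one.
\end{definition}

\begin{definition}
A mechanism is \emph{$\alpha$-efficient} if on every instance its social welfare is at least $1/\alpha$ times the optimum (in the obnoxious game), or its social cost is at most $\alpha$ times the optimum (in the desirable game). It is \emph{efficient} if it is $1$-efficient.
\end{definition}

For randomized mechanisms, these definitions refer to expected welfare and cost.

\begin{definition}
The space $X$ is \emph{manipulable} for a game if there is an $\varepsilon>0$ such that no randomized SP mechanism is $(1+\varepsilon)$-efficient.
\end{definition}

\section{Unstable Sets}
\label{sec:unstable}

A profitable lie is easiest to find when the facilities are confined to a convenient set of solutions. In this section, which applies to both games, we show how additional agents can enforce such a confinement.

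A \emph{population} is a function on $X^k$ of the form $\sum_i\lambda_iw_{x_i,a_i}$, with finitely many terms and real weights $\lambda_i>0$. For a continuous function $f$ and a non-empty compact set $K\subseteq X^k$, let $\Opt(f,K)$ denote the set of maximizers of $f$ on $K$. All sets of solutions below are non-empty and compact, unless they are said to be open.

\begin{lemma}
\label{lem:limit}
Let $f$ and $g$ be continuous on $X^k$, and let $U$ be an open set containing $\Opt(f,K)$.
\begin{enumerate}
\item[(i)] If a continuous function $f'$ is sufficiently close to $f$ uniformly, and $K'$ is sufficiently close to $K$ in Hausdorff distance, then $\Opt(f',K')\subseteq U$.
\item[(ii)] If $K=\Opt(g,L)$, then $\Opt(f+\Lambda g,L)\subseteq U$ for all sufficiently large $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
If either claim fails, there is a sequence of maximizers $\y^t$ outside $U$ that converges to some $\y\notin U$. In~(i), $\y$ belongs to $K$. Every point of $K$ is a limit of points of the approximating sets, so $\y$ maximizes $f$ on $K$. In~(ii), every $\mathbf z\in K$ satisfies
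\[
f(\y^t)-f(\mathbf z)\ge\Lambda_t\,(g(\mathbf z)-g(\y^t))\ge0,
\]
where $\Lambda_t\to\infty$. Hence $g(\y)=g(\mathbf z)$ and $f(\y)\ge f(\mathbf z)$. In both cases $\y$ belongs to $\Opt(f,K)$, a contradiction.
\end{proof}

\begin{definition}
A set $K\subseteq X^k$ is \emph{unstable} if there are a population $R$ and welfare functions $u=w_{x,a}$ and $u'=w_{x,a'}$, with the same location $x$, such that
\begin{equation}
\label{eq:unstable}
\max_{\y\in\Opt(R+u,K)}u(\y)<\min_{\y\in\Opt(R+u',K)}u(\y).
\end{equation}
\end{definition}

In words, an agent gains by reporting $a'$ in place of $a$, however ties are broken.

\begin{lemma}
\label{lem:transfer}
If $K$ is unstable, then so is each of the following:
\begin{enumerate}
\item[(a)] any set sufficiently close to $K$ in Hausdorff distance;
\item[(b)] any set $L$ such that $K=\Opt(G,L)$ for a population $G$;
\item[(c)] any set of solutions for additional facilities that projects onto $K$.
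\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\theta$ strictly between the two sides of~\eqref{eq:unstable}, and apply Lemma~\ref{lem:limit} to the open sets $\{u<\theta\}$ and $\{u>\theta\}$. This gives~(a), and it gives~(b) with the population $R+\Lambda G$. For~(c), keep $R$, $u$, and $u'$.
\end{proof}

The last step in the next proof is the usual argument for co-located agents~\cite{Lu}.

\begin{lemma}
\label{lem:whole}
If $X^k$ is unstable for some $k$, then $X$ is manipulable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}(i), we can assume that the weights of $R$ are rational. Choose an integer $N$ such that $NR$ is the social welfare of a list of agents. Let $I_t$ consist of these agents and $N$ more at $x$, of whom the first $t$ report $a'$ and the rest report $a$. Choose $\theta_0<\theta_1$ strictly between the two sides of~\eqref{eq:unstable}.

The social welfare in $I_0$ is $N(R+u)$. On the compact set $\{u\ge\theta_0\}$, it falls short of the optimum by at least a positive constant. A $(1+\varepsilon)$-efficient mechanism therefore selects from this set with probability $O(\varepsilon)$, so the expected value of $u$ on $I_0$ is at most $\theta_0+O(\varepsilon)$. Likewise, its expected value on $I_N$ is at least $\theta_1-O(\varepsilon)$. For small $\varepsilon$, it follows that the expected value of $u$ increases from $I_t$ to $I_{t+1}$ for some $t$. Taking $I_t$ as the true instance, we see that the mechanism is not SP.
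\end{proof}

\begin{definition}
A point $z$ is \emph{essential} if for every $\eta>0$ there are a population $G$, on some number $k$ of facilities, and a facility $j$ such that $d(y_j,z)\le\eta$ for all $\y\in\Opt(G,X^k)$.
\end{definition}

An \emph{anchor} is a facility that is held fixed at an essential point. A set of solutions is \emph{constructible} if it can be obtained from a set $X^k\times\{z_1\}\times\dots\times\{z_t\}$, with $z_1,\dots,z_t$ essential, by finitely many steps of the form $L\mapsto\Opt(G,L)$, with $G$ a population.

\begin{lemma}
\label{lem:constructible}
If some constructible set is unstable, then $X$ is manipulable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:transfer}(b), the set $X^k\times\{z_1\}\times\dots\times\{z_t\}$ is unstable. For each $s$, choose a population $G_s$ that holds one of its facilities within distance $\eta$ of $z_s$. Use disjoint sets of new facilities for these populations. Let $L$ be the set of maximizers of $\sum_sG_s$ over all solutions for the first $k$ facilities and the new ones. Then $L$ projects onto a set $X^k\times Y_1\times\dots\times Y_t$, where every point of $Y_s$ is within $\eta$ of $z_s$. For small $\eta$, parts (a), (c), and~(b) of Lemma~\ref{lem:transfer} show in turn that this projection, $L$, and the set of all solutions are unstable. Now apply Lemma~\ref{lem:whole}.
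\end{proof}

\section{Obnoxious Facilities}
\label{sec:obnoxious}

Throughout this section, we consider the obnoxious game and scale $X$ to have diameter $1$.

\subsection{Spaces with a frame}

A set $Z\subseteq X$ is \emph{two-valued} if for every $x\in X$, the set $\{d(x,z)\mid z\in Z\}$ has at most two elements. Taking $x$ in $Z$ shows that all distances between distinct points of $Z$ are equal. Hence $Z$ is finite, by compactness.

\begin{definition}
\label{def:frame}
A \emph{frame} is a two-valued set $Z$ such that for every finite $Y\subseteq X$ there is a random map $\pi\colon Y\to Z$ with
\begin{equation}
\label{eq:round}
\mathbb E\,[d(x,\pi(S))]\ge d(x,S)\qquad\text{for all $x\in X$ and all non-empty $S\subseteq Y$.}
\end{equation}
\end{definition}

We call a set $Z$ \emph{sufficient} if every population, on any number $k$ of facilities, has a maximizer over $X^k$ that lies in $Z^k$.

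\begin{lemma}
\label{lem:sufficient}
A two-valued set is a frame if and only if it is sufficient.
\end{lemma}
\begin{proof}
Let $Z$ be a frame, and let $\y$ maximize a population. Apply the map $\pi$ for $Y=\{y_1,\dots,y_k\}$ to each component of $\y$. By~\eqref{eq:round}, no agent loses in expectation, so some solution in $Z^k$ is also a maximizer.

Conversely, let $Z$ be sufficient, fix $Y$, and fix finitely many pairs $(x,S)$. Consider the zero-sum game in which the first player picks $\pi\in Z^Y$, the second picks one of the pairs, and the first receives $d(x,\pi(S))-d(x,S)$. A mixed strategy of the second player is a population with one facility for each point of $Y$. By sufficiency, some $\pi$ is at least as good for this population as the identity map. So the game has non-negative value, and the minimax theorem gives a distribution that satisfies~\eqref{eq:round} for the chosen pairs. The distributions on $Z^Y$ form a compact set, and each pair imposes a closed condition. Hence one distribution works for all pairs.
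\end{proof}

\begin{mechanism}
\label{mech:vote}
Let $Z$ be a frame, with its points in a fixed order. Among the solutions in $Z^k$ with the highest reported social welfare, select the first in lexicographic order.
\end{mechanism}

Mechanism~\ref{mech:vote} is an instance of the weighted approval voting rule of Li et al. We include a short version of their incentive argument.

\begin{theorem}
\label{thm:vote}
If $X$ has a frame, then Mechanism~\ref{mech:vote} is efficient and WGSP.
\end{theorem}
\begin{proof}
Efficiency follows from Lemma~\ref{lem:sufficient}. Suppose that a coalition changes the outcome from $\y$ to $\y'$ and that every member gains. The true gain of member $i$ is the difference between the two distances from $x_i$ to $Z$, and no report can show a larger gain. Hence the true social welfare increases from $\y$ to $\y'$ by at least as much as the reported social welfare does. The former increase is at most $0$, and the latter is at least $0$. So $\y$ and $\y'$ are tied in both instances, which contradicts the fixed tie-breaking order.
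\end{proof}

\subsection{Spaces without a frame}

Let $E$ denote the set of essential points. We show that $E$ is a frame unless $X$ is manipulable.

\begin{lemma}
\label{lem:essential}
The set $E$ is sufficient.
\end{lemma}
\begin{proof}
Let $f_0$ be a population on $k$ facilities. Let $f_1,f_2,\dots$ enumerate the functions $w_{v,\{j\}}$, where $j\in[k]$ and $v$ ranges over a countable dense subset of $X$. Put $K_{-1}=X^k$ and $K_t=\Opt(f_t,K_{t-1})$. These nested compact sets have a common point $\y^*$. It is unique, since a point of $X$ is determined by its distances to a dense set. Note that $\y^*$ maximizes $f_0$.

Let $U$ be an open neighborhood of $\y^*$, and choose $t\ge0$ with $K_t\subseteq U$. For $s=t,t-1,\dots,0$, we construct a population $G_s$ with $\Opt(G_s,K_{s-1})\subseteq U$. Take $G_t=f_t$. Given $G_s$, Lemma~\ref{lem:limit}(ii) allows us to take $G_{s-1}=G_s+\Lambda f_{s-1}$ for a large $\Lambda$. Every maximizer of $G_0$ on $X^k$ lies in $U$. Since $U$ is arbitrary, each component of $\y^*$ is essential.
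\end{proof}

The lie in the next proof is an exaggeration. We couple two facilities so that they move together, but by different amounts as seen from $x$. An agent who gains a little from the move can then claim to gain a lot.

\begin{lemma}
\label{lem:three}
If $E$ is not two-valued, then $X$ is manipulable.
\end{lemma}
\begin{proof}
Choose $x\in X$ and $z_0,z_1,z_2\in E$ such that the distances $d_s=d(x,z_s)$ satisfy $d_0<d_1<d_2$. We use facilities $1$ and $2$, together with anchors at $z_0$, $z_1$, and $z_2$. Let $K$ consist of the four solutions with $y_1\in\{z_0,z_1\}$ and $y_2\in\{z_0,z_2\}$.

Claim~1: $K$ is unstable.

Proof: Choose $\tau$ with $d_1-d_0<\tau<d_2-d_0$, so that $0<\tau<1$. Let
\[
R=\frac{2\,w_{z_1,\{1\}}}{d(z_0,z_1)}+\frac{2\,w_{z_2,\{2\}}}{d(z_0,z_2)}
+\frac{(4-\tau)\,w_{z_0,\{1,2\}}}{d(z_0,\{z_1,z_2\})}.
\]
Then $R$ equals $4$ at $(z_0,z_0)$, equals $4-\tau$ at $(z_1,z_2)$, and equals $2$ at the other two solutions. Let $u=w_{x,\{1\}}$ and $u'=w_{x,\{2\}}$; both take values in $[0,1]$. The unique maximizer of $R+u$ is $(z_0,z_0)$, where $u=d_0$. The unique maximizer of $R+u'$ is $(z_1,z_2)$, where $u=d_1$. This proves Claim~1.

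Claim~2: For every $\eta>0$, some constructible set is obtained from $K$ by enlarging each set $\{z_0,z_j\}$ within its $2\eta$-neighborhood.

Proof: Let $V$ be a finite set such that every point of $X$ is within $\eta$ of $V$. For each $v\in V$ and $j\in\{1,2\}$, place an agent at $v$ who dislikes facility $j$ and the anchors at $z_0$ and $z_j$. The welfare of this agent is at most $d(v,\{z_0,z_j\})$, and every solution in $K$ attains all of these bounds. Hence, with the anchors fixed, the total welfare of these agents is maximized exactly when
\[
d(v,y_j)\ge d(v,\{z_0,z_j\})\qquad\text{for all $v\in V$ and $j\in\{1,2\}$.}
\]
Taking $v$ within $\eta$ of $y_j$ gives $d(y_j,\{z_0,z_j\})\le2\eta$. This proves Claim~2.

The lemma now follows from Lemmas~\ref{lem:transfer}(a) and~\ref{lem:constructible}.
\end{proof}

\begin{theorem}
\label{thm:obnoxious}
Let $X$ be a compact metric space. For the obnoxious game with public locations and arbitrary $n$ and $k$, the following are equivalent:
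\begin{enumerate}
\item[(1)] $X$ has a frame;
\item[(2)] there is a deterministic efficient WGSP mechanism;
\item[(3)] for every $\varepsilon>0$, there is a randomized $(1+\varepsilon)$-efficient SP mechanism.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:vote} shows that (1) implies (2), and clearly (2) implies (3). If (3) holds, then $E$ is two-valued by Lemma~\ref{lem:three} and sufficient by Lemma~\ref{lem:essential}. By Lemma~\ref{lem:sufficient}, it is a frame.
\end{proof}

\subsection{Trees, cycles, and convex sets}

We now decide whether some familiar spaces have a frame. We begin with a necessary condition and a sufficient condition.

\begin{lemma}
\label{lem:necessary}
Let $Z$ be a frame with $m$ points. Then $m\ge2$, the points of $Z$ are pairwise at distance $1$, and
\begin{equation}
\label{eq:sum}
\sum_{z\in Z}d(y,z)\le m-1\qquad\text{for all $y\in X$.}
\end{equation}
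\end{lemma}
\begin{proof}
We apply sufficiency three times, with a single facility. One agent at an end of a diametral pair shows that some $z\in Z$ belongs to a diametral pair. One agent at $z$ then shows that some point of $Z$ is at distance $1$ from $z$. Hence the common distance in $Z$ is $1$. Finally, one agent at each point of $Z$ gives~\eqref{eq:sum}.
\end{proof}

\begin{lemma}
\label{lem:threshold}
Let $Z$ consist of $m\ge2$ points that are pairwise at distance $1$ and satisfy~\eqref{eq:sum}. Suppose that each $x\in X$ is at distance $\ell(x)$ from one point $z(x)\in Z$, and at a common distance $h(x)\ge\ell(x)$ from the others. If
\begin{equation}
\label{eq:chord}
d(x,y)\le\ell(x)+(h(x)-\ell(x))\,d(y,z(x))\qquad\text{for all $x,y\in X$,}
\end{equation}
then $Z$ is a frame.
\end{lemma}
\begin{proof}
Choose $z^*\in Z$ and $\tau\in[0,1/m]$ uniformly and independently. Put $\theta_{z^*}=\tau$, and put $\theta_z=1-(m-1)\tau$ for $z\ne z^*$. Each $\theta_z$ is uniform on $[0,1]$. Say that $z$ is \emph{open} for $y$ if $\theta_z\le1-d(y,z)$.

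We claim that every $y$ has an open site. Inequality~\eqref{eq:sum} says that $\ell(y)\le(m-1)(1-h(y))$, and hence $\ell(y)\le1-1/m$. If $z^*=z(y)$, then $z^*$ is therefore open. If $z^*\ne z(y)$ and $z^*$ is not open, then $\tau>1-h(y)$. In that case $\theta_{z(y)}<1-(m-1)(1-h(y))\le1-\ell(y)$, so $z(y)$ is open.

Let $\pi(y)$ be the first site that is open for $y$. Fix $x$ and $S$, and let $y$ be a point of $S$ nearest to $z(x)$. With probability $d(y,z(x))$, the site $z(x)$ is open for no point of $S$, and then $d(x,\pi(S))=h(x)$. Otherwise $d(x,\pi(S))\ge\ell(x)$. By~\eqref{eq:chord}, the expectation is at least $d(x,y)\ge d(x,S)$.
\end{proof}

For two sites these conditions are exact, and~\eqref{eq:chord} becomes Ptolemy's inequality.

\begin{theorem}
\label{thm:two}
Two points $p$ and $q$ form a frame if and only if, for all $x,y\in X$,
\[
d(p,x)+d(x,q)=1\quad\text{and}\quad d(x,y)\le d(x,p)\,d(y,q)+d(x,q)\,d(y,p).
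\]
\end{theorem}
\begin{proof}
Given the first condition, the second is the same as~\eqref{eq:chord}, so Lemma~\ref{lem:threshold} applies. Conversely, let $\{p,q\}$ be a frame. Lemma~\ref{lem:necessary} and the triangle inequality give the first condition. Apply~\eqref{eq:round} with $S=Y=\{y\}$. The cases $x=p$ and $x=q$ force $\Pr[\pi(y)=q]=d(y,p)$ and $\Pr[\pi(y)=p]=d(y,q)$. The case of general $x$ is then the second condition.
\end{proof}

The endpoints of a path satisfy these conditions. Hence the mechanism of Li et al.\ is efficient for all $k$, as they conjectured. There are also two-dimensional examples, such as the region $\{(s,t)\mid 0\le s\le1,\ |t|\le s(1-s)\}$ under the $\ell_\infty$ norm.

By a \emph{tree} we mean a finite tree with positive edge lengths, including the interior points of its edges.

\begin{theorem}
\label{thm:trees}
Let $X$ be a tree of diameter $1$, and let $P$ be the set of endpoints of its longest paths. Then $X$ has a frame if and only if the points of $P$ are pairwise at distance $1$ and $\sum_{z\in P}d(y,z)\le|P|-1$ for every leaf $y$. In that case $P$ is the only frame.
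\end{theorem}
\begin{proof}
Let $o$ be the common midpoint of the longest paths. Every point is within $1/2$ of $o$, and $P$ is the set of points at distance exactly $1/2$. Two points of $P$ are at distance $1$ if and only if they lie in different components of $X\setminus\{o\}$.

Let $Z$ be a frame. Lemma~\ref{lem:necessary} gives $Z\subseteq P$. A point of $P\setminus Z$ would share a component with at most one point of $Z$, and so would violate~\eqref{eq:sum}. Thus $Z=P$, and both conditions follow from Lemma~\ref{lem:necessary}.

Conversely, assume the two conditions. The distance to a fixed point is convex along every path, so~\eqref{eq:sum} extends from the leaves to all points. Given $x$, let $z=z(x)$ be the point of $P$ in the same component as $x$, or any point of $P$ if there is none. Let $x'$ be the point nearest to $x$ on the path from $o$ to $z$. Put $\lambda=d(x,x')$ and $\rho=d(o,x')$. Then $\ell(x)=\lambda+\frac12-\rho$ and $h(x)=\lambda+\frac12+\rho$. By convexity,
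\[
d(x,y)\le\lambda+d(x',y)\le\lambda+(1-2\rho)\,d(o,y)+2\rho\,d(z,y)\le\ell(x)+2\rho\,d(z,y).
\]
This is~\eqref{eq:chord}, so $P$ is a frame by Lemma~\ref{lem:threshold}.
\end{proof}

For example, every star with equal arms has a frame, and a star with three arms has a frame only if they are equal. A star with arms in the proportion $3:3:3:t$ has a frame if and only if $t\le1$ or $t=3$.

\begin{corollary}
The following spaces are manipulable for the obnoxious game: the cycle; every compact convex subset of Euclidean space that is not contained in a line; and $[0,1]^N$ under the $\ell_\infty$ norm, for $N\ge2$.
\end{corollary}
\begin{proof}
Each point of the cycle is the unique optimum for an agent at its antipode, so no finite set is sufficient.

In the Euclidean case, Theorem~\ref{thm:two} rules out a frame with two points. A larger frame contains an equilateral triangle, and a generic point of this triangle has three different distances to its vertices.

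Each corner of the cube is the unique optimum for $N$ agents at the centers of the opposite facets, so a frame contains every corner. But the point $(0.1,0.3,0,\dots,0)$ has corners at distances $0.3$, $0.7$, and $0.9$.
\end{proof}

\subsection{Running time}

\begin{theorem}
\label{thm:time}
Let $X$ have a frame $Z$ with $m$ points. If $m=2$, then Mechanism~\ref{mech:vote} runs in polynomial time, given the distances from the agents to $Z$. If $m\ge3$, then computing the optimal social welfare is NP-hard, even when all agents are located in $Z$.
\end{theorem}
\begin{proof}
Let $Z=\{p,q\}$. We use the standard cut construction for selection problems~\cite{Rhys}. Take source $p$, sink $q$, and a node for each agent and each facility. Facilities on the source side are built at $p$. Let $g_i=|d(x_i,p)-d(x_i,q)|$. If agent $i$ is nearer to $q$, add an arc $(p,i)$ of capacity $g_i$ and arcs $(i,j)$ of infinite capacity for $j\in a_i$. Otherwise, add an arc $(i,q)$ of capacity $g_i$ and arcs $(j,i)$ of infinite capacity for $j\in a_i$. The cheapest cut consistent with a solution charges $g_i$ exactly when the solution builds a facility of $a_i$ at the site nearer to $x_i$. So minimum cuts give optimal solutions. Fixing the facilities one at a time implements the tie-breaking rule.

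For $m\ge3$, we reduce from the NP-hard problem of separating three terminals $t_1,t_2,t_3$ in a graph by deleting the fewest edges~\cite{Dahlhaus}. Let the graph have $b$ edges, and fix distinct $z_1,z_2,z_3\in Z$. Create a facility for each vertex. For each edge and each $z\in Z$, place an agent at $z$ who dislikes both ends of the edge. On $Z^k$, these $m$ agents have total welfare $m-1$ if the ends are built at the same site, and $m-2$ otherwise. For each $s$, place $b+1$ agents who dislike only $t_s$ at every site other than $z_s$. Every optimal solution in $Z^k$ then builds $t_s$ at $z_s$. Since $Z$ is sufficient, the optimal welfare is a known constant minus the size of a minimum separating set of edges.
\end{proof}

\section{Desirable Facilities}
\label{sec:desirable}

Let $\ball(v,\rho)$ denote the closed ball with center $v$ and radius $\rho\ge0$. A metric space is \emph{hyperconvex}~\cite{AP} if every family of balls $\ball(v_i,\rho_i)$ with $d(v_i,v_l)\le\rho_i+\rho_l$ for all $i$ and $l$ has a common point. Intervals and trees are hyperconvex, as are $\Reals^N$ and its axis-parallel boxes under the $\ell_\infty$ norm. The cycle and the Euclidean square are not, since each contains three balls that meet pairwise but have no common point.

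\subsection{Hyperconvex spaces}
\label{subsec:hyperconvex}

In this subsection, $X$ is hyperconvex and need not be compact. Our mechanism first decides the cost of each agent, and only then places the facilities.

For $r,r'\in\Reals^n$, write $r\prec r'$ if $(\sum_ir_i,r_1,\dots,r_n)$ lexicographically precedes the corresponding vector for $r'$. This total order is invariant under translation.

\begin{mechanism}
\label{mech:lp}
Given the reported locations and subsets, let
\[
\mathcal P=\{r\in\Reals_{\ge0}^n\mid r_i+r_l\ge d(x_i,x_l)\text{ whenever }a_i\cap a_l\ne\emptyset\},
\]
and let $r$ be the $\prec$-least element of $\mathcal P$. Build each facility $j$ at any point that lies in $\ball(x_i,r_i)$ for all $i$ with $j\in a_i$.
\end{mechanism}

The required points exist by hyperconvexity, and $r$ can be found by solving $n+1$ linear programs. Under the $\ell_\infty$ norm the balls are boxes, so the whole mechanism runs in polynomial time.

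\begin{theorem}
\label{thm:lp-eff}
In a hyperconvex space, Mechanism~\ref{mech:lp} is efficient, and the cost of each agent $i$ according to their report is exactly $r_i$.
\end{theorem}
\begin{proof}
By the triangle inequality, the cost vector of every solution belongs to $\mathcal P$. So every solution has social cost at least $\sum_ir_i$. The cost vector of the output is at most $r$ in each component, and hence equals $r$.
\end{proof}

\begin{theorem}
\label{thm:lp-wgsp}
In a hyperconvex space, Mechanism~\ref{mech:lp} is WGSP, even if agents can misreport both their locations and their subsets.
\end{theorem}
\begin{proof}
Suppose that every member of a non-empty coalition $C$ gains by lying. Let $\mathcal P$ and $r$ correspond to the true instance, and let $\mathcal P'$ and $r'$ correspond to the reported instance. Let $t$ be the vector of true costs at the solution chosen after the lie. Then $t\in\mathcal P$, and Theorem~\ref{thm:lp-eff} gives $t_i=r'_i$ for $i\notin C$. It also gives
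\[
\delta=\min_{i\in C}(r_i-t_i)>0.
\]
Let $\phi(s)=\max(-\delta,\min(\delta,s))$, and define $e\in\Reals^n$ by $e_i=\phi(t_i-r_i)$. Thus $e_i=-\delta$ for all $i\in C$, and in particular $e\ne0$.

Claim~1: Both $r+e$ and $t-e$ belong to $\mathcal P$.

Proof: The function $\phi$ is odd, non-decreasing, and $1$-Lipschitz. Hence $\phi(s)+\phi(s')=\phi(s)-\phi(-s')$ lies between $0$ and $s+s'$. It follows that for all $i$ and $l$, the sums $(r+e)_i+(r+e)_l$ and $(t-e)_i+(t-e)_l$ both lie between $r_i+r_l$ and $t_i+t_l$. Since $r$ and $t$ satisfy the pair constraints of $\mathcal P$, so do $r+e$ and $t-e$. Taking $i=l$ gives non-negativity.

Claim~2: The vector $r'-e$ belongs to $\mathcal P'$.

Proof: A constraint of $\mathcal P'$ that involves no member of $C$ is also a constraint of $\mathcal P$. It holds by Claim~1, because $r'-e$ agrees with $t-e$ outside $C$. Now consider a constraint that involves some $i\in C$. Passing from $r'$ to $r'-e$ raises component $i$ by $\delta$ and lowers any other component by at most $\delta$. So this constraint remains satisfied.

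Claim~1 and the minimality of $r$ give $0\prec e$. Claim~2 and the minimality of $r'$ give $e\prec0$. This is a contradiction.
\end{proof}

When $k=1$ and every agent needs the facility, we obtain an optimal WGSP mechanism for the classical game under the $\ell_\infty$ norm in any dimension. We also obtain a positive result for the obnoxious game on the cycle.

\begin{corollary}
Consider the obnoxious game on the cycle. If the public agent locations lie in a closed semicircle, then there is an efficient WGSP mechanism for every $k$.
\end{corollary}
\begin{proof}
Let the circumference be $1$. The welfare of an agent is $1/2$ minus the cost, in the desirable game, of an antipodal agent with the same subset. The antipodes lie in a semicircle $H$, which is isometric to an interval. Reflecting a facility into $H$ does not increase its distance to any point of $H$. So it suffices to run Mechanism~\ref{mech:lp} on $H$.
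\end{proof}

\subsection{Other geodesic spaces}

We now prove the converse. Until the statement of Theorem~\ref{thm:desirable}, assume that $X$ is compact, geodesic, and not manipulable. By Lemma~\ref{lem:constructible}, no constructible set is unstable. In the desirable game every point is essential, since a single agent draws a facility to their own location. We may therefore put anchors anywhere.

For a ball $B=\ball(v,\rho)$, define the \emph{excess}
\[
e_B(y)=\max(0,d(v,y)-\rho),
\]
and let $B^{+\beta}$ denote $\ball(v,\rho+\beta)$. If $B=X$, the excess is identically zero. Otherwise, some point is at distance exactly $\rho$ from $v$, and we can put an anchor there. An agent at $v$ who needs this anchor and the facilities in $a$ has cost $\rho+\max_{j\in a}e_B(y_j)$. We drop the constant $\rho$, leave the anchors implicit, and call $\max_{j\in a}e_B(y_j)$ a \emph{cost at $v$}. By minimizing a sum of such costs, we can confine a facility to any non-empty intersection of finitely many balls.

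To show that a set $K$ is unstable, it suffices to give a non-negative combination $R$ of costs and two costs $c$ and $c'$ at the same point, with the following property: $c$ is smaller at every minimizer of $R+c'$ on $K$ than at every minimizer of $R+c$ on $K$.

\begin{lemma}
\label{lem:even}
Let $Q$ be an intersection of finitely many balls, and let $A$ and $B$ be balls that each meet $Q$. Then
\[
\min_{y\in Q\cap B}e_A(y)=\min_{y\in Q\cap A}e_B(y).
\]
\end{lemma}
\begin{proof}
Call the left side $M$ and the right side $T$. Each is zero exactly when $Q\cap A\cap B$ is non-empty. By symmetry, it suffices to rule out $0<M<T$, so assume these inequalities.

Let $v$ be the center of $A$, and choose $y^*\in Q\cap A$ with $e_B(y^*)=T$. Fix a shortest path from $y^*$ to the center of $B$. For $0<\delta\le T$, let $p_\delta$ be the point of this path at distance $\delta$ from $y^*$. Choose $\kappa\in(0,T/2]$ such that $d(v,p_\delta)\ge\delta$ for all $\delta\le2\kappa$. (Any such value works if $v=y^*$. Otherwise, take $\kappa\le d(v,y^*)/4$.)

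Claim: Every $y\in Q$ with $e_A(y)\le\kappa$ satisfies $e_A(y)+e_B(y)\ge T$.

Proof: Suppose that $y^0$ is a counterexample. We build a chain of facilities through which an agent at $v$ can raise the cost of the agents at the center of $B$. Choose $\delta$ with
\[
e_A(y^0)<\delta\le\min(2\kappa,\,T-e_B(y^0)),
\]
write $p=p_\delta$, and define
\begin{align*}
B_0&=\ball(v,d(v,p)-\delta), & B_1&=\ball(p,0),\\
B_2&=\ball(y^*,0), & B_3&=B^{+(T-\delta)}.
\end{align*}
For consecutive balls in this list, the distance between the centers exceeds the sum of the radii by $\delta$. Also, $y^0\in B_3$, and $e_{B_3}\ge\delta$ on $Q\cap A$.

Use four facilities, with $y_4$ confined to $Q$, and consider the costs
\[
r_0=e_{B_0}(y_1),\qquad r_s=\max(e_{B_s}(y_s),e_{B_s}(y_{s+1}))\quad(s=1,2,3).
\]
The triangle inequality at $y_s$ gives $r_{s-1}+r_s\ge\delta$ for $s=1,2,3$. Let $K$ be the set on which all three inequalities are tight. It contains $\y^-=(p,p,p,y^0)$, where $(r_0,r_1,r_2,r_3)=(\delta,0,\delta,0)$. Let $p'$ be the point at distance $\delta$ from $p$ on a shortest path to $v$. Then $K$ also contains $\y^+=(p',y^*,y^*,y^*)$, where $(r_0,r_1,r_2,r_3)=(0,\delta,0,\delta)$. Thus $K$ is the set of minimizers of $r_0+2r_1+2r_2+r_3$, and it is constructible. On $K$ we have $r_3=\delta-r_0$.

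Let $c=e_A(y_4)$ and $c'=r_0$, which are both costs at $v$. Choose $\sigma>0$ and $\tau<1$ with $(1+\sigma)e_A(y^0)<\tau\delta$, and let $R=\sigma c+\tau r_3$. If $c=0$, then $r_3\ge\delta$ and so $R+c\ge\tau\delta$. Since $R+c<\tau\delta$ at $\y^-$, every minimizer of $R+c$ has $c>0$. On the other hand,
\[
R+c'=\tau\delta+\sigma c+(1-\tau)r_0
\]
on $K$, and $c=r_0=0$ at $\y^+$. So every minimizer of $R+c'$ has $c=0$. Hence $K$ is unstable, a contradiction. This proves the claim.

Some point of $Q$ has $e_A=M$ and $e_B=0$. Since $M<T$, the claim gives $M>\kappa$. Let
\[
\lambda=\max\left\{\frac{T-e_B(y)}{e_A(y)}\;\middle|\;y\in Q,\ e_A(y)\ge\kappa\right\}\ge\frac TM>1,
\]
and let $y^1$ attain the maximum. Together with the claim, this definition gives $e_B+\lambda e_A\ge T$ on all of $Q$, with equality at $y^1$.

Now confine a single facility to $Q$. Let $c=e_{A^{+\kappa}}$, $c'=e_A$, and $R=e_B/\mu$, where $\mu>\lambda$. The function $\mu(R+c')$ is at least $T+(\mu-\lambda)e_A$, and it equals $T$ at $y^*$. So all of its minimizers lie in $A$ and have $c=0$. Wherever $c=0$, the claim gives $\mu(R+c)\ge T-\kappa$. But at $y^1$,
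\[
\mu(R+c)=T+(\mu-\lambda)\,e_A(y^1)-\mu\kappa,
\]
which is less than $T-\kappa$ when $\mu$ is close to $\lambda$. For such $\mu$, every minimizer of $R+c$ has $c>0$. We have again found an unstable constructible set, a contradiction.
\end{proof}

Lemma~\ref{lem:even} forces any two agents to trade cost one for one. If hyperconvexity fails, two such trades can be combined into a trade at two for one, which an agent can exploit.

\begin{lemma}
\label{lem:helly}
The space $X$ is hyperconvex.
\end{lemma}
\begin{proof}
Suppose not. By compactness, some finite family of balls violates the definition; let $B_1,\dots,B_s$ be a smallest one. Since $X$ is geodesic, any two of the balls meet, so $s\ge3$. Let $Q=B_4\cap\dots\cap B_s$, which is $X$ if $s=3$, and write $e_i=e_{B_i}$.

Let $\{i,l,t\}=\{1,2,3\}$. The set $Q\cap B_l\cap B_t$ is non-empty, and the minimum of $e_i$ on it is positive. Lemma~\ref{lem:even}, applied to $Q\cap B_t$, $B_i$, and $B_l$, shows that this minimum has the same value $M$ for all three choices of $i$. Applying the lemma to $Q\cap B_t$, $B_i$, and $B_l^{+\beta}$ then gives
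\[
\min\{e_i(y)\mid y\in Q\cap B_t,\ e_l(y)\le\beta\}=M-\beta\qquad(0\le\beta\le M).
\]
Hence $e_i+e_l\ge M$ on $Q\cap B_t$, and some $p_t\in Q\cap B_t$ has $e_i(p_t)=e_l(p_t)=M/2$. Also choose $q\in Q\cap B_2\cap B_3$ with $e_1(q)=M$.

Confine three facilities by $y_1\in Q$, $y_2\in Q\cap B_2$, and $y_3\in Q\cap B_3$. Consider the costs
\begin{align*}
c&=\max(e_1(y_2),e_1(y_3)), & r_2&=\max(e_2(y_1),e_2(y_3)),\\
c'&=e_1(y_1), & r_3&=\max(e_3(y_1),e_3(y_2)).
\end{align*}
Facility $3$ gives $c+r_2\ge M$, and facility $2$ gives $c+r_3\ge M$. Let $K$ be the set on which both are tight. It contains $(q,q,q)$, where $c=M$ and $r_2=r_3=0$. It also contains $(p_1,p_2,p_3)$, where $c=r_2=r_3=M/2$ and $c'=0$. Thus $K$ is the set of minimizers of $2c+r_2+r_3$, and it is constructible.

Let $R=\frac32r_2$. On $K$ we have $R+c=M+\frac12r_2$, so every minimizer of $R+c$ has $c=M$. Any solution in $K$ with $c=M$ has $r_2=r_3=0$. It therefore has $y_1\in Q\cap B_2\cap B_3$, and so $R+c'\ge M$. But $R+c'=3M/4$ at $(p_1,p_2,p_3)$. Hence every minimizer of $R+c'$ has $c<M$. Since $c$ and $c'$ are both costs at the center of $B_1$, the set $K$ is unstable, a contradiction.
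\end{proof}

\begin{theorem}
\label{thm:desirable}
Let $X$ be a compact geodesic space. For the desirable game with arbitrary $n$ and $k$, the following are equivalent:
\begin{enumerate}
\item[(1)] $X$ is hyperconvex;
\item[(2)] there is a deterministic efficient mechanism that is WGSP when both locations and subsets are private;
\item[(3)] for every $\varepsilon>0$, there is a randomized $(1+\varepsilon)$-efficient mechanism that is SP when locations are public.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:lp-eff} and~\ref{thm:lp-wgsp} show that (1) implies (2), and clearly (2) implies (3). Lemma~\ref{lem:helly} shows that (3) implies (1).
\end{proof}

\section{Concluding Remarks}

We have identified the compact spaces in which the obnoxious game has an efficient SP mechanism, and the compact geodesic spaces in which the desirable game has one. In both cases, allowing randomization does not enlarge the class, and requiring weak group-strategyproofness does not shrink it.

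Our lower bounds are qualitative. For the obnoxious game on the cycle and the square, the best SP ratio is now known to be greater than $1$, and it is at most $2$ by~\cite{LPS}; its value remains open. The characterizations also allow any number of facilities, and the classes can be larger for a fixed $k$. For example, with one desirable facility the coordinate-wise median is efficient and SP under the $\ell_1$ norm in three dimensions, although this space is not hyperconvex. We do not know whether hyperconvexity is necessary, among compact geodesic spaces, for an efficient WGSP mechanism with one facility and private locations.

\end{document}
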